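\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\q}{\mathsf q}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathsf U}
\newcommand{\DD}{\mathsf D}
\newcommand{\MM}{\mathsf M}
\newcommand{\KK}{\mathsf K}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\dd}{\mathbf d}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\begin{abstract}
A symbolic model turns controller synthesis into a game on a finite graph, whose size governs the cost of the synthesis. For incrementally stable sampled stochastic systems with a continuum of inputs, Zamani, Tkachev, and Abate use words of recent inputs as states. With power-law stability estimates, precision $\ve$ then costs $\exp(\Theta(\log^2(1/\ve)))$ states. We show that bounded, uniformly nondegenerate noise lowers the power of the logarithm. Fix a system on $\R^n$ with such noise, Lipschitz coefficients, compact input and initial sets, and an incremental Lyapunov function. We construct a deterministic $\ve$-approximately bisimilar model with $\exp(O(\log^{2-1/(n+1)}(1/\ve)))$ states, where outputs are probability laws compared in the $q$-Wasserstein metric. The Lyapunov function is needed only through a condition on the drift at infinity. In every dimension there is an incrementally stable system with additive noise for which the exponent $2-1/(n+1)$ is optimal, and for $q=1$ so is our explicit leading constant. Two scalar examples show that the exponent $2$ can be necessary if either the boundedness or the nondegeneracy of the noise is dropped.
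\end{abstract}

\title[Symbolic Models of Worst-Case Optimal Size]{Symbolic Models of Worst-Case Optimal Size for Stochastic Control Systems with Bounded Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

If a control system is approximately bisimilar to a finite system, a controller for a temporal specification can be computed on the finite system and carried back with a known error \cite{GP07,Tab09}. The main obstacle to this method is the number of states.

Finite models built on state grids are available for incrementally stable deterministic systems \cite{PGT08}, for stochastic control systems \cite{ZEM14}, and, recently, for stochastic networks \cite{SSS26}. The last two constructions approximate a random state by a point, so their precision is limited by the strength of the noise. A second line of work takes words of past modes as states \cite{LGG13,ZAG15}, possibly of varying length \cite{GG20}. Zamani, Tkachev, and Abate \cite{ZTA16} extended it to stochastic control systems whose input set $\UU\subset\R^m$ is a finite union of boxes. Their model stores the last $N$ inputs on a grid of mesh $\mu$, and its version with probabilistic outputs is designed to reach every precision $\ve$. When the comparison functions in the stability estimates are powers, their conditions make $\mu$ a power of $\ve$ and $N$ of order $\log(1/\ve)$. The model then has $\exp(\Theta(\log^2(1/\ve)))$ states. We know of no later construction of smaller order in this setting.

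In this paper we lower the order when the noise is bounded and uniformly nondegenerate. Outputs are laws, compared in the $q$-Wasserstein metric; Remark \ref{rem:metric} explains why the probabilistic outputs of \cite{ZTA16} have to be read in this way. For a fixed Lipschitz system on $\R^n$ with an incremental Lyapunov function, sampling time $\tau$, and compact input and initial sets, Theorem \ref{thm:main} gives a bisimilar model with at most
\begin{equation}\label{eq:K}
\exp\Big((\KK+o(1))\big(q\log\tfrac1\ve\big)^{2-\frac1{n+1}}\Big)
\text{ states},\qquad
\KK=\frac{n+1}{2n+1}\left(\frac1{n!}\Big(\frac{(n+1)m}{n\,\omega\tau}\Big)^{n}\right)^{\frac1{n+1}}.
\end{equation}
Here $\omega$ measures the confinement of the drift at infinity, which is the only consequence of incremental stability that we use. Theorem \ref{thm:lower} shows that, for all $n,m,\tau,\omega$, the exponent is optimal in the worst case, and that $\KK$ is optimal when $q=1$. Section \ref{sec:ex} shows that neither hypothesis on the noise can be omitted. In particular, the order $\log^2(1/\ve)$ cannot be lowered on the whole class considered in \cite{ZTA16}.

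The saving comes from the way laws forget. Incremental stability contracts all directions at one rate. Nondegenerate noise contracts the $j$th direction in the space of laws at a rate of order $j^{1/n}$, in the sense of volumes. Old inputs therefore act through few directions, and it is cheaper to store their joint effect than to store each of them.

\section{Stochastic Control Systems}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and for cardinality, $|\cdot|_\infty$ for the maximum norm, and $\delta_x$ for the Dirac law at $x$. For a compact set $A\subset\R^k$ and $\mu\in(0,1]$, we fix a $\mu$-net $[A]_\mu\subseteq A$ with $O(\mu^{-k})$ points. For $q\ge1$, $\mathcal P_q$ is the set of laws on $\R^n$ with finite $q$th moment, and
\[
\dd_q(\nu,\nu')=\inf\big\{(\EE|y-y'|^q)^{1/q}: y\sim\nu,\ y'\sim\nu'\big\}
\]
is the Wasserstein metric. Positive constants $c,C$ may change from line to line. They may depend on the system, the sampling time, the initial set, and $q$, but not on the precision or on the quantization parameters. Throughout, $s=1+1/n$.

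\subsection{Stochastic control systems}
\begin{definition}
A stochastic control system $\Sigma$ consists of a nonempty compact set $\UU\subset\R^m$ and globally Lipschitz maps $f:\R^n\times\UU\to\R^n$ and $\sigma:\R^n\to\R^{n\times p}$. Given a measurable input curve $\upsilon:[0,\infty)\to\UU$ and a $p$-dimensional Brownian motion $W$, we denote by $\xi_{x\upsilon}$ the solution of
\[
d\xi=f(\xi,\upsilon)\,dt+\sigma(\xi)\,dW_t,\qquad \xi(0)=x.
\]
Put $a=\frac12\sigma\sigma^T$. The noise is \emph{bounded and nondegenerate} if there are constants $\ul a,\ol a>0$ with
\begin{equation}\label{eq:ell}
\ul a I\le a(x)\le\ol a I\qquad(x\in\R^n).
\end{equation}
\end{definition}

Fix a sampling time $\tau>0$. Let $P_u\nu$ be the law at time $\tau$ obtained from the initial law $\nu$ under the constant input $u$, and extend $P_u$ linearly to signed measures. For a word $w=(u_1,\dots,u_k)$, possibly empty, put $P_w=P_{u_1}\cdots P_{u_k}$. Thus $u_1$ is the \emph{most recent} input.

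\section{Incremental Stability}

The Lyapunov hypothesis of \cite{ZTA16} is the following one from \cite{ZEM14}.

\begin{definition}
A continuous function $V:\R^n\times\R^n\to[0,\infty)$, of class $C^2$ off the diagonal, is a $\delta$-ISS-M$_q$ Lyapunov function if
\[
\ul\alpha(|x-x'|^q)\le V(x,x')\le\ol\alpha(|x-x'|^q),\qquad
\mathcal L^{u,u'}V\le-\kappa V+\rho(|u-u'|)\quad(x\ne x')
\]
for all $u,u'\in\UU$. Here $\kappa>0$, the functions $\ul\alpha,\ol\alpha,\rho$ are increasing homeomorphisms of $[0,\infty)$, $\ul\alpha$ is convex, and $\ol\alpha$ is concave. The operator $\mathcal L^{u,u'}$ is the generator of two solutions driven by the same Brownian motion under the inputs $u$ and $u'$.
\end{definition}

Such a function satisfies \cite[Section 3]{ZEM14}
\begin{equation}\label{eq:decay}
\EE V(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\le e^{-\kappa t}V(x,x').
\end{equation}

\subsection{Confinement}
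Our upper bound uses only the next property. It involves no comparison between two solutions and is unaffected by changing $f$ on a bounded set.

\begin{definition}\label{def:conf}
A system satisfying \eqref{eq:ell} is \emph{$\omega$-confining} if there are $\psi\in C^2(\R^n)$ and a symmetric positive definite matrix $B$ such that $\omega=2\ul a^{1/2}(\det B)^{1/(2n)}$ and, for all $x\in\R^n$ and $u\in\UU$,
\begin{itemize}
\item[(i)] $\psi(x)\ge c|x|^2-C$ and $|\nabla\psi(x)|+|\nabla^2\psi(x)|\le C(1+|x|)$;
\item[(ii)] $\langle\nabla\psi(x),f(x,u)+a(x)\nabla\psi(x)\rangle\le-\langle x,Bx\rangle+C(1+|x|)$.
\end{itemize}
\end{definition}

For instance, if $\langle x,f(x,u)\rangle\le-\kappa|x|^2+C(1+|x|)$, then $\psi=\kappa|x|^2/(4\ol a)$ gives $\omega=\kappa\sqrt{\ul a/\ol a}$.

\begin{lemma}\label{lem:conf}
If $\Sigma$ satisfies \eqref{eq:ell} and has a $\delta$-ISS-M$_q$ Lyapunov function for some $q\ge1$, then $\Sigma$ is $\omega$-confining for some $\omega>0$.
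\end{lemma}

This lemma and the results of Subsection \ref{ssec:main} are proved in the Appendix.

\section{Systems and Approximate Equivalence Relations}

We use the terminology of \cite{GP07,Tab09}.

\begin{definition}\label{def:sys}
A metric system $S=(X,X_0,U,\to,Y,H)$ has states $X$, initial states $X_0\subseteq X$, inputs $U$, a transition relation ${\to}\subseteq X\times U\times X$, and an output map $H$ from $X$ to a metric space $(Y,\dd)$. It is \emph{symbolic} if $X$ and $U$ are finite, and \emph{deterministic} if a state has at most one successor under each input.
\end{definition}

\begin{definition}
Let $S_a,S_b$ have the same output space. A relation $R\subseteq X_a\times X_b$ is an \emph{$\ve$-approximate simulation} of $S_a$ by $S_b$ if every initial state of $S_a$ is related to an initial state of $S_b$ and, for all $(x_a,x_b)\in R$,
\begin{itemize}
\item[(i)] $\dd(H_a(x_a),H_b(x_b))\le\ve$;
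\item[(ii)] every successor of $x_a$ is related to some successor of $x_b$.
\end{itemize}
We then write $S_a\preceq^\ve S_b$. If in addition $R^{-1}$ is an $\ve$-approximate simulation of $S_b$ by $S_a$, the systems are \emph{$\ve$-approximately bisimilar}, written $S_a\cong^\ve S_b$.
\end{definition}

\section{Symbolic Models for Stochastic Control Systems}

\subsection{The sampled system as a metric system}
Fix $q\ge1$ and a nonempty compact set $\DD\subset\R^n$ of initial points. The sampled system $S_\tau(\Sigma)$ has state and output space $(\mathcal P_q,\dd_q)$, the identity as output map, initial states $\{\delta_x:x\in\DD\}$, and transitions $\nu\xrightarrow{u}P_u\nu$ for $u\in\UU$.

Let $\MM_q(\ve)$ be the least number of states of a symbolic system $S$, deterministic or not, with $S_\tau(\Sigma)\preceq^\ve S$. Every bisimilar model has at least this many states. Each reachable law is within $\ve$ of an output of $S$, so
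\begin{equation}\label{eq:cover}
\text{$\MM_q(\ve)$ closed $\ve$-balls cover the closure of the set of reachable laws.}
\end{equation}
Also $\MM_q(\ve)\ge\MM_1(\ve)$, since $\dd_q\ge\dd_1$.

\begin{remark}\label{rem:metric}
In \cite{ZTA16} outputs are formally random variables on one probability space, with the metric $(\EE|y-y'|_\infty^q)^{1/q}$. If this is taken literally, precise finite models need not exist. For $d\xi=-\xi\,dt+\sqrt2\,dW_t$ one has $\EE|\xi(t)-\xi(t')|\to2/\sqrt\pi>1$ as $t\to\infty$ and $t'-t\to\infty$, so finitely many balls of radius $1/2$ cannot cover even one run. The noise that defines an abstract output must therefore be coupled afresh with the concrete noise at each step, and $\dd_q$ expresses this. The guarantees used for synthesis are unchanged; see Subsection \ref{ssec:syn}. The choice of norm on $\R^n$ does not affect \eqref{eq:K}.
\end{remark}

\subsection{Main results}\label{ssec:main}
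Let $\Sigma$ be $\omega$-confining. We identify absolutely continuous measures with their densities and work in the real Hilbert space
\[
\HH=\{\nu:e^\psi\nu\in L^2(\R^n)\},\qquad\|\nu\|=\|e^\psi\nu\|_{L^2}.
\]
The first lemma collects stability properties in this norm. The second one measures the contraction of volumes.

\begin{lemma}\label{lem:op}
For all $u,u'\in\UU$, $x\in\DD$, and words $w$ of length $k$:
\begin{itemize}
\item[(a)] $\|P_w\|\le C$, and $\|P_w\nu\|\le Ce^{-ck}\|\nu\|$ if $\nu\in\HH$ and $\int\nu=0$;
\item[(b)] $\|P_u-P_{u'}\|\le C|u-u'|$;
\item[(c)] $P_u\delta_x\in\HH$ and $\|P_u\delta_x\|\le C$;
\item[(d)] $\dd_q(\nu,\nu')^q\le C\|\nu-\nu'\|$ for all laws $\nu,\nu'\in\HH$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:det}
Each $P_u$ is Hilbert--Schmidt on $\HH$. For every $\theta\in(0,1)$ there is $C_\theta$ such that, for all $u\in\UU$ and $t\ge0$,
\[
\frac12\log\det(I+e^{2t}P_u^*P_u)\le\frac{t^{n+1}}{(n+1)!\,(\theta\omega\tau)^n}+C_\theta(1+t)^n.
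\]
\end{lemma}

Consider parameters $\q=(\tau,\mu,N,\eta)$, where $\mu\in(0,1)$ is the quantization of the applied input, $N\ge1$ is an integer horizon, and $\eta\in(0,1)$ is a resolution in $\HH$. Put
\[
\mathcal F_\mu=\{P_u\delta_x:u\in[\UU]_\mu,\ x\in[\DD]_\mu\},\qquad
\mathcal R_\mu=\{P_w\nu:\nu\in\mathcal F_\mu,\ w\text{ a word over }\UU\}.
\]
The set $\mathcal R_\mu$ is bounded in $\HH$ and invariant under every $P_u$. To describe one of its elements we record the input of age $k\le N$ with the mesh $\mu_k$, where
\begin{equation}\label{eq:mesh}
\mu_k=\eta^{(1-(k-1)/N)^s}\quad(1\le k\le N+1),\qquad
t_k=\log\frac{\mu_{k+1}}{\mu_k}\quad(1\le k\le N).
\end{equation}
The meshes increase from $\mu_1=\eta$ to $\mu_{N+1}=1$. The rounding errors and all older inputs leave the law undetermined within an ellipsoid, and we also record a small cell of this ellipsoid that contains the law. The next lemma counts these records.

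\begin{lemma}\label{lem:net}
The set $\mathcal R_\mu$ has a $C\sqrt N\eta$-net $\mathcal C_\q\subseteq\mathcal R_\mu$, in the norm of $\HH$, with
\[
|\mathcal C_\q|\le(1+N|\mathcal F_\mu|)\prod_{k=1}^N\Big(\big|[\UU]_{\mu_k}\big|\,\sup_{u\in\UU}\det(I+e^{2t_k}P_u^*P_u)^{1/2}\Big).
\]
\end{lemma}

Let $\Pi:\mathcal R_\mu\to\mathcal C_\q$ select a nearest point. The deterministic symbolic system $S_\q(\Sigma)$ is given by:
\begin{itemize}
\item $X_{\q0}=\{\delta_x:x\in[\DD]_\mu\}$ and $X_\q=X_{\q0}\cup\mathcal C_\q$;
\item $U_\q=[\UU]_\mu$;
\item $\nu\xrightarrow{u}\Pi(P_u\nu)$ for $\nu\in X_\q$ and $u\in U_\q$;
\item $Y_\q=\mathcal P_q$ and $H_\q(\nu)=\nu$.
\end{itemize}
The only subset of $\R^n$ that is discretized is $\DD$, which may be a single source state. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy \eqref{eq:ell} and be $\omega$-confining. By Lemma \ref{lem:conf}, this covers every system satisfying \eqref{eq:ell} that has a $\delta$-ISS-M$_q$ Lyapunov function. There are $C,\vartheta>0$ such that $S_\q(\Sigma)\cong^\ve S_\tau(\Sigma)$ whenever
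\begin{equation}\label{eq:cond}
C\big(\mu^\vartheta+(\sqrt N\eta)^{1/q}\big)\le\ve.
\end{equation}
As $\ve\to0$, the parameters can be chosen so that \eqref{eq:cond} holds, $|U_\q|$ is polynomial in $1/\ve$, $N=O(\log^{n/(n+1)}(1/\ve))$, and, with $\KK$ as in \eqref{eq:K},
\[
\log|X_\q|\le(\KK+o(1))\big(q\log\tfrac1\ve\big)^{2-\frac1{n+1}}.
\]
\end{theorem}

The matching lower bound holds even for nondeterministic models that only simulate the system.

\begin{theorem}\label{thm:lower}
For all $n,m\ge1$ and $\tau,\omega>0$ there is an $\omega$-confining system
\begin{equation}\label{eq:ou}
d\xi=(-A\xi+g(\xi)\upsilon)\,dt+\sqrt2\,dW_t,\qquad\UU=[-1,1]^m,
\end{equation}
with $A$ diagonal and $g$ bounded, Lipschitz, and real analytic, that has the following properties. For every $q\ge1$, the function $|x-x'|^q$ is a $\delta$-ISS-M$_q$ Lyapunov function, and for every nonempty compact $\DD$,
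\[
\log\MM_q(\ve)\ge(\KK-o(1))\log^{2-\frac1{n+1}}\tfrac1\ve.
\]
Consequently $\log\MM_q(\ve)=\Theta(\log^{2-1/(n+1)}(1/\ve))$ for this system, and
\[
\lim_{\ve\to0}\frac{\log\MM_1(\ve)}{\log^{2-1/(n+1)}(1/\ve)}=\KK.
\]
\end{theorem}

For example, for $n=m=q=1$ the optimal worst-case size is
\[
\exp\Big(\Big(\tfrac23\sqrt{2/(\omega\tau)}+o(1)\Big)\log^{3/2}\tfrac1\ve\Big).
\]

\begin{remark}
The bisimulation relation in the proof of Theorem \ref{thm:main} relates every law reachable from $\DD$ to a state of $S_\q(\Sigma)$. Any set of reachable laws may therefore be declared initial without adding states. For $\DD=\{x_s\}$ this includes the laws of all outputs of the probabilistic model of \cite{ZTA16} with source state $x_s$.
\end{remark}

\subsection{Control synthesis over $S_\q(\Sigma)$}\label{ssec:syn}
The specifications of \cite[Subsection 5.3]{ZTA16} are expressed through the distance of a random state $y$ to a set $A\subset\R^n$. If $y$ has law $\nu$, this distance is
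\[
\inf_{z\in A}(\EE|y-z|^q)^{1/q}=\inf_{z\in A}\dd_q(\nu,\delta_z),
\]
which is a $1$-Lipschitz function of $\nu$. An input schedule that keeps it below $r$ in $S_\q(\Sigma)$ keeps it below $r+\ve$ in $S_\tau(\Sigma)$, from related initial states and at all sampling times. The same labelling and the same finite games can thus be used with the smaller model.

\subsection{Relationship with existing results}
The closest result is \cite[Theorem 5.11]{ZTA16}, the version with probabilistic outputs of \cite[Theorem 5.7]{ZTA16}. Under \eqref{eq:ell}, Theorem \ref{thm:main} divides the logarithm of its size by a factor of order $\log^{1/(n+1)}(1/\ve)$. Our model is thus eventually smaller than any fixed positive power of the size of theirs. It also needs no modulus of continuity for $V$, which is assumption (5.1) of \cite{ZTA16}. The version with point outputs assumes $\sigma(0)=0$, which is incompatible with \eqref{eq:ell}; Example \ref{ex:deg} treats a system with $\sigma(0)=0$.

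The comparison is asymptotic for a fixed system, and the lower-order terms depend on the system and its dimension. It concerns input sets with nonempty interior; for finite $\UU$, words of length $O(\log(1/\ve))$ already give polynomial size. We bound the number of states and make no claim about the time needed to compute them.

Abstractions with random transitions, such as those in \cite{ML23}, are not systems in the sense of Definition \ref{def:sys}, and our lower bounds do not apply to them. The size bounds of \cite{DG25} concern autonomous deterministic systems and average distortion.

Several ingredients come from earlier work. Rounding successors to a net is the construction of \cite{PGT08}. Age-dependent quantization appears in the entropy theory of fading-memory systems \cite{HGB21,PHB24}, where exponential forgetting leads to the order $\log^2(1/\ve)$. The trace estimate behind Lemma \ref{lem:det} and the covering of ellipsoids are standard in the theory of attractors \cite[Chapter V]{Tem97}. Vishik and Chepyzhov \cite{VC98} bound the entropy of a nonautonomous attractor through that of the forcing on a time window of logarithmic length, which for sampled inputs is again of order $\log^2(1/\ve)$. The use of Taylor polynomials and B\'ezout's theorem in covering estimates follows the method described in \cite{YC04}. What is new here is the joint coding in Lemma \ref{lem:net} with the meshes \eqref{eq:mesh}, the resulting exponent and constant, and the lower bounds.

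\section{Examples}\label{sec:ex}

Each of the next two scalar systems satisfies one half of \eqref{eq:ell}. For both, $V=|x-x'|$ satisfies $\mathcal L^{u,u'}V\le-V+|u-u'|$, so both meet the hypotheses of \cite[Theorem 5.11]{ZTA16}. We show that for both
\begin{equation}\label{eq:logsq}
\log\MM_1(\ve)\ge c\log^2(1/\ve)\quad\text{for all small }\ve.
\end{equation}
It suffices to find a constant $M>1$ and a law $\nu$ in the closure of the reachable laws such that, for all $N\ge1$ and distinct $w,w'\in[0,1]^N$,
\begin{equation}\label{eq:sep}
\dd_1(P_w\nu,P_{w'}\nu)\ge\big(M^{-N}-C\max\{|w|_\infty,|w'|_\infty\}\big)\min_{k:\,u_k\ne u_k'}|u_k-u'_k|.
\end{equation}
Indeed, take $N=\lfloor\log(1/\ve)/(10\log M)\rfloor$ and all words with letters in $\ve^{1/2}\mathbb Z\cap[0,\ve^{1/4}]$. For small $\ve$ they give at least $\ve^{-N/4}$ laws at mutual distance at least $\ve^{3/5}/2>2\ve$. These laws lie in the closure of the reachable laws, because each $P_u$ is $\dd_1$-continuous. Now \eqref{eq:cover} gives \eqref{eq:logsq}.

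\begin{example}[Nondegenerate but unbounded noise]
Consider
\[
d\xi=(-\xi+\upsilon)\,dt+\sqrt{2(1+\xi^2)}\,dW_t,\qquad\UU=[0,1],\quad\DD=\{0\}.
\]
Under the zero input, the density $\nu=\frac12(1+x^2)^{-3/2}$ is invariant, and $P_0^k\delta_0\to\nu$ in $\dd_1$ by \eqref{eq:decay}. For $r\in[0,1]$ put $\varphi_r(x)=\int_0^x\cos(r\arsinh y)\,dy$. Both $\varphi_r$ and $\varphi_r'$ are $1$-Lipschitz, $\int\varphi_r\,d\nu=0$, and
\[
(1+x^2)\varphi_r''-x\varphi_r'=-(1+r^2)\varphi_r,
\]
since the two sides have the same derivative and vanish at $0$. (The continuous spectrum of this diffusion is classical \cite{Won64}.)

Let $\xi^w$ start with law $\nu$ and be driven by the input curve $\upsilon$ of the word $w$. It\^o's formula gives
\[
F_r(w):=\EE\varphi_r(\xi^w(N\tau))=\int_0^{N\tau}e^{-(1+r^2)(N\tau-t)}\upsilon(t)\,\EE\varphi_r'(\xi^w(t))\,dt.
\]
The Lyapunov inequality gives $\EE|\xi^w(t)-\xi^{w'}(t)|\le|w-w'|_\infty$, and $\xi^0$ is stationary. With $b_r=\int\varphi_r'\,d\nu$ and $z_r=e^{-(1+r^2)\tau}$, it follows that
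\[
F_r(w)-F_r(w')=b_r\frac{1-z_r}{1+r^2}\sum_{k=1}^N(u_k-u_k')z_r^{k-1}+E,
\]
where $|E|\le2\max\{|w|_\infty,|w'|_\infty\}|w-w'|_\infty$. Choose $r_0\in(0,1]$ with $b_r\ge1/2$ on $[0,r_0]$. The corresponding $z_r$ fill a fixed interval of positive length. By the Bernstein--Walsh and Cauchy inequalities, each coefficient of a polynomial of degree less than $N$ is at most $C^N$ times its maximum modulus on that interval. Since $\dd_1(P_w\nu,P_{w'}\nu)\ge\sup_r|F_r(w)-F_r(w')|$, this proves \eqref{eq:sep}.
\end{example}

\begin{example}[Bounded but degenerate noise]\label{ex:deg}
Put $\chi(y)=\min\{\max\{y,0\},1\}$ and consider
\[
d\xi=\big(-\xi+\upsilon\,\chi(1-\xi)\big)dt+\chi(\xi-1)\,dW_t,\qquad\UU=[0,1],\quad\DD=\{2\}.
\]
Take $\nu=\delta_2$ and $t=N\tau$. The hitting time $T$ of the point $1$, and the path up to $T$, do not depend on the input. On $\{T\le t\}$,
\begin{equation}\label{eq:explicit}
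\xi^w(t)=1-\int_T^t\exp\Big(-\int_r^t(1+\upsilon)\Big)dr.
\end{equation}
On this event $\xi^w(t)$ and $\xi^{w'}(t)$ are at most $1$ and increase with $T$. Off it they are equal and exceed $1$. The coupling is therefore monotone, hence optimal, and $\dd_1(P_w\nu,P_{w'}\nu)=\EE|\xi^w(t)-\xi^{w'}(t)|$.

Let $[(j-1)\tau,j\tau)$ be the last period on which the two inputs differ, with values $u$ and $u'$. By \eqref{eq:explicit},
\[
|\xi^w(t)-\xi^{w'}(t)|\ge ce^{-2N\tau}|u-u'|\quad\text{if }(j-1)\tau\le T\le(j-\tfrac12)\tau.
\]
To obtain \eqref{eq:sep}, it remains to show that this event has probability at least $c^j$. Put $h=\min\{1/2,\tau/8\}$. The noise is nondegenerate on compact subsets of $(1,\infty)$. Hence, from any point of $[2,3]$, each of the following has probability at least $c$: staying above $1$ for a period and ending in $[2,3]$; and reaching $1+h$ within time $\tau/4$. The drift is at most $-1$ above $1$, so from $1+h$ the mean time to reach $1$ is at most $h$. With probability at least $1/2$, this time is at most $\tau/4$. The Markov property gives the claim.
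\end{example}

\section{Conclusions}

For confining systems with bounded nondegenerate noise, the logarithm of the optimal size of a law-valued symbolic model has worst-case order $\log^{2-1/(n+1)}(1/\ve)$. For $q=1$ the leading constant is $\KK$. For $q>1$ we have located it only between $\KK$ and $q^{2-1/(n+1)}\KK$. Closing this gap, treating hypoelliptic noise, and computing the models efficiently remain open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Fix a constant input $u_0$, and let $\Phi_t$ be the flow of $f(\cdot,u_0)$. Convexity and concavity give $r\le1+\ul\alpha(r)/\ul\alpha(1)$ and $\ol\alpha(r)\le\ol\alpha(1)(1+r)$. By \eqref{eq:decay},
\[
\EE|\xi_{xu_0}(t)-\xi_{0u_0}(t)|^q\le1+Ce^{-\kappa t}(1+|x|^q).
\]
Hence $\EE|\xi_{xu_0}(T)|\le|x|/4+C$ for a fixed large $T$. Since $\sigma$ is bounded, Gronwall's lemma gives $\EE|\xi_{xu_0}(T)-\Phi_T(x)|\le C$ uniformly in $x$. Thus $|\Phi_T(x)|\le|x|/4+C$.

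The function $\phi_0(x)=\int_0^T|\Phi_t(x)|\,dt$ is nonnegative and Lipschitz. It satisfies $\phi_0\ge c|x|-C$, because $1+|\Phi_t(x)|\ge e^{-Ct}(1+|x|)$. Wherever it is differentiable,
\[
\langle\nabla\phi_0(x),f(x,u_0)\rangle=|\Phi_T(x)|-|x|\le-\tfrac34|x|+C.
\]
Let $\phi$ be the convolution of $\phi_0$ with a smooth, compactly supported probability density. Then $\phi\ge\max\{0,c|x|-C\}$, and $\nabla\phi$ and $\nabla^2\phi$ are bounded. As $f$ is Lipschitz and $\UU$ is bounded, $\langle\nabla\phi(x),f(x,u)\rangle\le-\frac34|x|+C$ for all $u\in\UU$. Put $\psi=\gamma\phi^2/2$, which satisfies (i). For small $\gamma>0$,
\[
\langle\nabla\psi,f+a\nabla\psi\rangle\le\gamma\phi\big(-\tfrac34|x|+C+C\gamma\phi\big)\le\gamma\phi\big(C-\tfrac12|x|\big)\le-c|x|^2+C(1+|x|).
\]
This is (ii) with $B=cI$.
\end{proof}

\begin{proof}[Proof of Lemmas \ref{lem:op} and \ref{lem:det}]
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Lebesgue norms.

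\emph{Step 1: the equation for $v=e^\psi\nu$.}
Let $\VV=\{v\in H^1(\R^n):|x|v\in L^2\}$, with $\|v\|_\VV^2=\int(|\nabla v|^2+(1+|x|^2)v^2)$. This space embeds compactly in $L^2$. The matrix $a$ is Lipschitz because $\sigma$ is bounded and Lipschitz. Hence the form
\[
\mathcal E_u(v,y)=\int\big\langle a(\nabla v-v\nabla\psi)-(f(\cdot,u)-\dv a)v,\ \nabla y+y\nabla\psi\big\rangle\,dx
\]
is bounded on $\VV$. Integration by parts gives
\begin{align*}
\mathcal E_u(v,v)={}&\int\Big(\langle a\nabla v,\nabla v\rangle-\langle\nabla\psi,f+a\nabla\psi\rangle v^2\Big)\\
&+\int\Big(\tfrac12v^2\dv f+v\langle\dv a,\nabla v+v\nabla\psi\rangle\Big).
\end{align*}
Put $\mathcal Q(v)=\int(\ul a|\nabla v|^2+\langle x,Bx\rangle v^2)$, which is equivalent to $\|v\|_\VV^2$. By Definition \ref{def:conf}, $\mathcal E_u(v,v)\ge\mathcal Q(v)-C\|v\|_2\|v\|_\VV$. So for each $\theta\in(0,1)$, uniformly in $u$,
\begin{equation}\label{eq:garding}
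\mathcal E_u(v,v)\ge\theta\mathcal Q(v)-C_\theta\|v\|_2^2.
\end{equation}
A bounded form with this property generates an analytic semigroup on $L^2$, whose orbits satisfy $\langle\dot v,y\rangle=-\mathcal E_u(v,y)$ for $y\in\VV$ and $t>0$. The semigroup is positive because $\mathcal E_u(v^+,v^-)=0$; see \cite[Chapters 1 and 2]{Ouh05}.

Take an orbit for which $\nu_t=e^{-\psi}v(t)$ starts at a probability density. The choice $y=e^{-\psi}$ shows that mass is conserved. The choices $y=e^\psi\varphi$, $\varphi\in C_c^\infty$, show that $\nu_t$ solves the Fokker--Planck equation of $\Sigma$. The superposition principle \cite[Theorem 2.5]{Tre16} states that a weakly continuous probability solution with $\int_0^\tau\!\int(|a|+|f|)\,d\nu_t\,dt<\infty$ consists of the marginals of a solution of the martingale problem. That solution is unique for Lipschitz coefficients. Thus the semigroup at time $\tau$ is $P_u$, under the isometry $\nu\mapsto e^\psi\nu$. It maps $L^2$ boundedly into $\VV$, so $P_u$ is compact on $\HH$.

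\emph{Step 2: Lemma \ref{lem:det}.}
The form $\mathcal Q$ is that of a harmonic oscillator. Its eigenvalues $E_1\le E_2\le\cdots$ are the numbers $\sum_l\omega_l(\alpha_l+\frac12)$, $\alpha\in\mathbb N_0^n$, where the $\omega_l^2/(4\ul a)$ are the eigenvalues of $B$. Note that $\prod_l\omega_l=\omega^n$. Comparing the cubes $\alpha+[0,1]^n$ with a simplex gives $j\le(E_j+C)^n/(n!\,\omega^n)$, that is, $E_j\ge\omega(n!j)^{1/n}-C$.

Let $\Gamma(t)$ be the Gram determinant of $d$ orbits. While $\Gamma\ne0$, let $e_1,\dots,e_d$ be an orthonormal basis of their span. Then \eqref{eq:garding} and Ky Fan's inequality $\sum_{j\le d}\mathcal Q(e_j)\ge\sum_{j\le d}E_j$ give
\[
\frac12\frac d{dt}\log\Gamma=-\sum_{j\le d}\mathcal E_u(e_j,e_j)\le\sum_{j\le d}(C_\theta-\theta E_j).
\]
If $\Gamma$ vanishes, it stays zero. Put $\lambda=\theta\omega\tau$. The singular values $\varsigma_j$ of $P_u$ therefore satisfy
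\[
\sum_{j\le d}\log\varsigma_j\le\sum_{j\le d}\big(C_\theta-\lambda(n!j)^{1/n}\big)\qquad(d\ge1).
\]
Such inequalities between partial sums of decreasing sequences are preserved when an increasing convex function is applied to the terms \cite[Chapter II]{Bha97}. Apply $r\mapsto\frac12\log(1+e^{2(t+r)})$, bound the resulting sum by an integral, and substitute $y=\lambda(n!j)^{1/n}$:
\[
\frac12\sum_j\log(1+e^{2t}\varsigma_j^2)\le\int_0^\infty\frac12\log\big(1+e^{2(t+C_\theta-y)}\big)\frac{y^{n-1}\,dy}{(n-1)!\,\lambda^n}.
\]
Since $\frac12\log(1+e^{2r})\le\max\{r,0\}+e^{-2|r|}$, the integral is at most
\[
\frac{(t+C_\theta)^{n+1}}{(n+1)!\,\lambda^n}+C_\theta'(1+t)^{n-1}.
\]
This proves Lemma \ref{lem:det}.

\emph{Step 3: parts (b), (c), and (d).}
We have $|(\mathcal E_u-\mathcal E_{u'})(v,y)|\le C|u-u'|\|v\|_2\|y\|_\VV$. Let $v,v'$ be the orbits of the same initial value under $u,u'$. By \eqref{eq:garding} and Young's inequality,
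\[
\frac d{dt}\|v-v'\|_2^2\le C\|v-v'\|_2^2+C|u-u'|^2\|v'\|_2^2,
\]
and $\|v'(t)\|_2\le e^{Ct}\|v'(0)\|_2$. Gronwall's lemma gives (b).

For (c), start from a bounded probability density supported within distance $1$ of $\DD$. By Definition \ref{def:conf}, the generator of $\Sigma$ maps $e^\psi$ to a function that is at most $Ce^\psi$. Hence $\|v(t)\|_1=\EE e^{\psi(\xi(t))}\le C$ for $t\le\tau$. Nash's inequality \cite{Nas58} reads $\|v\|_2^{2+4/n}\le C\|\nabla v\|_2^2\|v\|_1^{4/n}$. With \eqref{eq:garding}, it shows that $z=\|v\|_2^{-4/n}$ satisfies $\dot z\ge c-Cz$. Thus $\|v(\tau)\|_2\le C$, independently of the initial density. Let the initial density tend to $\delta_x$. The laws at time $\tau$ converge weakly to $P_u\delta_x$, and balls of $\HH$ are weakly compact, so (c) follows.

Part (d) follows from $\dd_q(\nu,\nu')^q\le2^{q-1}\int|x|^q|\nu-\nu'|$ \cite[Theorem 6.15]{Vil09} and the Cauchy--Schwarz inequality.

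\emph{Step 4: part (a).}
We use a compactness argument of Doeblin--Fortet type. As $\VV$ embeds compactly in $L^2$, for each $\gamma>0$ we have $\|v\|_2^2\le\gamma\|v\|_\VV^2+C_\gamma\|e^{-\psi}v\|_1^2$. With \eqref{eq:garding} this gives $\frac d{dt}\|\nu_t\|^2\le-2\|\nu_t\|^2+C\|\nu_t\|_1^2$ for signed solutions. The norm $\|\nu_t\|_1$ does not increase, so there is $C_1$ such that
\begin{equation}\label{eq:df}
\|P_w\nu\|\le e^{-k\tau}\|\nu\|+C_1\|\nu\|_1
\end{equation}
for words of length $k$. Since $\|\nu\|_1\le C\|\nu\|$, we get $\|P_w\|\le C$.

Let $\mathcal K$ be the closure of the set of all $P_w\nu$ with $w$ nonempty, $\int\nu=0$, and $\|\nu\|\le1$. It is invariant under every $P_u$. It is compact by (b) and the compactness of $\UU$ and of each $P_u$. By the parabolic Harnack inequality for divergence-form equations with locally bounded coefficients \cite{AS67}, $P_u$ maps a nonzero nonnegative density to an everywhere positive one. For $0\ne\nu\in\mathcal K$, the densities $P_u\nu^+$ and $P_u\nu^-$ therefore overlap, and $\|P_u\nu\|_1<\|\nu\|_1$. By compactness, $\|\nu\|_1-\|P_u\nu\|_1\ge c$ whenever $u\in\UU$, $\nu\in\mathcal K$, and $\|\nu\|_1\ge1/(4C_1)$.

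After a fixed number of steps, every element of $\mathcal K$ thus has $L^1$ norm below $1/(4C_1)$. By \eqref{eq:df}, after a further fixed number of steps its norm in $\HH$ is at most $1/2$. So all $P_w$ of a certain fixed length have norm at most $1/2$ on the invariant subspace $\{\int\nu=0\}$. Iteration proves (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Let $\mathcal B$ be the closed unit ball of $\HH$. For $\hat w=(\hat u_1,\dots,\hat u_N)\in\prod_{k=1}^N[\UU]_{\mu_k}$ put
\[
T_0=I,\qquad T_k=P_{\hat u_1}\cdots P_{\hat u_k},\qquad G=G(\hat w)=\sum_{k=0}^N(\mu_{k+1}/\eta)^2\,T_kT_k^*.
\]
The operator $G-I$ is positive and of trace class.

\emph{Step 1: ellipsoids that cover $\mathcal R_\mu$.}
Take $\nu\in\mathcal F_\mu$ and $w=(u_1,\dots,u_l)$, and put $r=\min\{l,N\}$. Choose $\hat w$ with $|u_k-\hat u_k|\le\mu_k$ for $k\le r$. Telescoping gives
\[
P_w\nu=\sum_{k=0}^{r-1}T_k(P_{u_{k+1}}-P_{\hat u_{k+1}})P_{u_{k+2}}\cdots P_{u_l}\nu+T_rP_{u_{r+1}}\cdots P_{u_l}\nu.
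\]
Let $\nu_*=T_l\nu$ if $l<N$, and $\nu_*=0$ otherwise. By Lemma \ref{lem:op} and $\mu_{N+1}=1$,
\[
P_w\nu-\nu_*=\sum_{k=0}^N\mu_{k+1}T_ky_k\quad\text{with}\quad\|y_k\|\le C.
\]
The operator $\mathcal G:(y_0,\dots,y_N)\mapsto\sum_k(\mu_{k+1}/\eta)T_ky_k$ from $\HH^{N+1}$ to $\HH$ satisfies $\mathcal G\mathcal G^*=G$. By polar decomposition it maps the unit ball into $G^{1/2}\mathcal B$. Hence
\begin{equation}\label{eq:ellipsoid}
P_w\nu\in\nu_*+C\sqrt N\eta\,G^{1/2}\mathcal B.
\end{equation}
For each $\hat w$ there are at most $1+N|\mathcal F_\mu|$ possible centres $\nu_*$.

\emph{Step 2: covering one ellipsoid.}
Let $\mathcal A$ be the section of $G^{1/2}\mathcal B$ by the finite-dimensional span of the eigenvectors of $G$ with eigenvalue above $4$. Every point of $G^{1/2}\mathcal B$ is within distance $2$ of $\mathcal A$. Take a maximal $4$-separated subset of $\mathcal A$. Within the span, the open balls of radius $2$ around its points are disjoint. They lie in $2\mathcal A$, because all semiaxes of $\mathcal A$ exceed $2$. Comparing volumes, the number of points is at most the product of these semiaxes, which is at most $\sqrt{\det G}$ since $G\ge I$. So at most $\sqrt{\det G}$ balls of radius $6$ cover $G^{1/2}\mathcal B$.

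\emph{Step 3: the determinant.}
Put $A_k=e^{t_k}P_{\hat u_k}$, $G_N=I$, and $G_{k-1}=I+A_kG_kA_k^*$. Then $G_0=G$, because $e^{t_1+\dots+t_k}=\mu_{k+1}/\eta$. Since $G_k\ge I$,
\begin{align*}
\det G_{k-1}&=\det\big(I+G_k^{1/2}A_k^*A_kG_k^{1/2}\big)\\
&\le\det\big(G_k^{1/2}(I+A_k^*A_k)G_k^{1/2}\big)=\det G_k\,\det(I+A_k^*A_k).
\end{align*}
Thus $\det G\le\prod_k\det(I+e^{2t_k}P_{\hat u_k}^*P_{\hat u_k})$. Cover each ellipsoid in \eqref{eq:ellipsoid} as in Step 2, and choose one point of $\mathcal R_\mu$ in each ball that meets $\mathcal R_\mu$. These points form $\mathcal C_\q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The relation.}
Take $x\in\DD$ and $\hat x\in[\DD]_\mu$ with $|x-\hat x|\le\mu$. Take inputs $u^k\in\UU$ and $\hat u^k\in[\UU]_\mu$, now indexed by time, with $|u^k-\hat u^k|\le\mu$. They define runs
\[
\nu_0=\delta_x,\quad\nu_{k+1}=P_{u^k}\nu_k,\qquad
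\hat\nu_0=\delta_{\hat x},\quad\hat\nu_{k+1}=\Pi(P_{\hat u^k}\hat\nu_k).
\]
Let $R$ consist of all pairs $(\nu_k,\hat\nu_k)$ obtained in this way. A concrete input or initial point is matched by a nearest point of the net, and an abstract one is matched by itself. So $R$ and $R^{-1}$ satisfy the conditions on initial states and successors. It remains to bound $\dd_q(\nu_k,\hat\nu_k)$, which is at most $\mu$ for $k=0$.

Define a third run by $\tilde\nu_1=P_{\hat u^0}\delta_{\hat x}$ and $\tilde\nu_{k+1}=P_{u^k}\tilde\nu_k$ for $k\ge1$. The usual stability estimate for equations with Lipschitz coefficients gives $\dd_q(\nu_k,\tilde\nu_k)\le C^k\mu$. Lemma \ref{lem:op}(a), (c), (d) give $\dd_q(\nu_k,\tilde\nu_k)\le Ce^{-ck}$. A weighted geometric mean of the two bounds yields $\dd_q(\nu_k,\tilde\nu_k)\le C\mu^\vartheta$ for all $k\ge1$, with some $\vartheta\in(0,1/q]$.

The difference $y_k=\tilde\nu_k-\hat\nu_k$ has mass zero, $\|y_1\|\le C\sqrt N\eta$, and
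\[
y_{k+1}=P_{u^k}y_k+(P_{u^k}-P_{\hat u^k})\hat\nu_k+\big(P_{\hat u^k}\hat\nu_k-\Pi(P_{\hat u^k}\hat\nu_k)\big).
\]
The last two terms have mass zero and total norm at most $C(\mu+\sqrt N\eta)$. Summing the geometric series from Lemma \ref{lem:op}(a) gives $\|y_k\|\le C(\mu+\sqrt N\eta)$ for all $k\ge1$. By Lemma \ref{lem:op}(d), condition \eqref{eq:cond} with a suitable $C$ implies $\dd_q(\nu_k,\hat\nu_k)\le\ve$.

\emph{The size.}
Define
\begin{equation}\label{eq:dstar}
d_*(L)=\left(\frac1{n!}\Big(\frac{smL}{\omega\tau}\Big)^n\right)^{\frac1{n+1}},\qquad\text{so that}\qquad\frac s{s+1}\,L\,d_*(L)=\KK L^{2-\frac1{n+1}}.
\end{equation}
Choose $\mu=\ve^{2/\vartheta}$, $\eta=\ve^q/\log(1/\ve)$, $L=\log(1/\eta)$, and $N=\lceil d_*(L)/m\rceil$. Then $L\sim q\log(1/\ve)$, and \eqref{eq:cond} holds for small $\ve$.

We estimate the factors in Lemma \ref{lem:net}. The logarithms of $|X_{\q0}|$ and $1+N|\mathcal F_\mu|$ are $O(L)=o(NL)$. By \eqref{eq:mesh},
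\[
\sum_{k=1}^N\log\big|[\UU]_{\mu_k}\big|\le mL\sum_{j=1}^N(j/N)^s+O(N)=(1+o(1))\frac{mNL}{s+1}.
\]
The mean value theorem gives $t_k\le\frac{sL}N(1-\frac{k-1}N)^{1/n}$. In particular $\sum_k(1+t_k)^n=O(NL^{n/(n+1)})=o(NL)$. By Lemma \ref{lem:det}, the logarithm of the product of the determinant factors is at most
\[
\frac{(sL/N)^{n+1}}{(n+1)!\,(\theta\omega\tau)^n}\sum_{j=1}^N(j/N)^s+o(NL)=(\theta^{-n}+o(1))\frac{mNL}{n(s+1)}.
\]
Here we used $(sL)^n/(n!\,(\omega\tau)^n)\sim mN^{n+1}$ and $s/(n+1)=1/n$. The parameters do not depend on $\theta$, so we may let $\theta\to1$. This gives $\log|X_\q|\le(1+o(1))\frac s{s+1}mNL$, and \eqref{eq:dstar} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the lower bound for $q=1$. We choose $g$ so that the last $N$ inputs move $mN$ Hermite moments of the law through a set of large volume.

\emph{Step 1: a family of systems.}
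Choose $A=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with $\omega_l>0$, $\prod_l\omega_l=\omega^n$, and
\[
\Big|\sum_l\omega_l\beta_l\Big|\ge c|\beta|^{-n}\qquad(\beta\in\mathbb Z^n\setminus\{0\}).
\]
By the Borel--Cantelli lemma almost every vector satisfies such an inequality, and rescaling preserves it. Let $\varpi$ be the density of the Gaussian law $N(0,A^{-1})$, which is invariant under the zero input. List the nonzero multi-indices $\alpha^1,\alpha^2,\dots\in\mathbb N_0^n$ in increasing order of $\Lambda_j=\sum_l\omega_l\alpha^j_l$. Let
\[
h_j(x)=(\alpha^j!)^{-1/2}\prod_l\mathit{He}_{\alpha^j_l}(\sqrt{\omega_l}\,x_l),
\]
where $\mathit{He}_k$ is the monic Hermite polynomial for the standard Gaussian law. The $h_j$ are orthonormal in $L^2(\varpi)$, have mean zero, and satisfy $(\Delta-\langle Ax,\nabla\rangle)h_j=-\Lambda_jh_j$. Counting lattice points gives $\Lambda_j\sim\omega(n!j)^{1/n}$, so $\deg h_j=O(j^{1/n})$. With $z_j=e^{-\tau\Lambda_j}$, the choice of $A$ gives
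\begin{equation}\label{eq:gap}
z_j-z_{j'}\ge c\,z_j/d\qquad(j<j'\le d).
\end{equation}

For each $j$ pick a coordinate $l$ with $\alpha^j_l\ge1$, let $e_l$ be the corresponding unit vector, and define the vector field
\[
\chi_j=\frac{\partial^{\alpha^j-e_l}(\varpi^2)}{\alpha^j!\;\varpi}\,e_l.
\]
By Cauchy's inequalities on unit polydiscs, the $\chi_j$ are bounded, uniformly in $j$, on the complex strip $|\operatorname{Im}x|_\infty\le1$. Integration by parts gives
\[
\int\langle\chi_j,\nabla h_{j'}\rangle\varpi\,dx=\pm\frac1{\alpha^j!}\int\varpi^2\,\partial^{\alpha^j}h_{j'}\,dx.
\]
For $j'<j$ this vanishes, because some coordinate of $\alpha^{j'}$ is smaller than that of $\alpha^j$. For $j'=j$ its modulus is $(\prod_l\omega_l^{\alpha^j_l}/\alpha^j!)^{1/2}\int\varpi^2$.

Given $\zeta_1,\zeta_2,\dots\in[0,1]$, let $g$ have the columns
\[
g_i=\gamma\sum_{j\equiv i\ (\mathrm{mod}\ m)}2^{-j}\zeta_j\chi_j\qquad(1\le i\le m).
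\]
They are bounded and real analytic. Fix $\gamma>0$ so small that their Lipschitz constants sum to at most $\frac12\min_l\omega_l$, for every choice of the $\zeta_j$. The noise cancels in the difference of two solutions, so Young's inequality shows that $|x-x'|^q$ is a $\delta$-ISS-M$_q$ Lyapunov function for \eqref{eq:ou}. The system is $\omega$-confining, with $\ul a=1$, $\psi=\langle x,Ax\rangle/4$, and $B=A^2/4$.

\emph{Step 2: choice of the $\zeta_j$.}
Put $b_{ij}=\int\langle g_i,\nabla h_j\rangle\varpi\,dx$. For $d=mN$, let $\Delta_d$ be the determinant of the matrix $(z_j^{k-1}b_{ij})$ with rows $j\le d$ and columns $(k,i)$, $k\le N$, $i\le m$. By Step 1, row $j$ is a linear function of $\zeta_1,\dots,\zeta_j$. Its coefficient of $\zeta_j$ is the row $(\ell_jz_j^{k-1}\mathbf 1_{i\equiv j})$, where $|\ell_j|\ge\exp(-Cj\log(j+1))$.

Let $\Delta^{(l)}$ be the determinant obtained when every row $j>l$ is replaced by this coefficient row. Then $\Delta^{(d)}=\Delta_d$, and $\Delta^{(0)}$ splits into $m$ Vandermonde determinants:
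\[
|\Delta^{(0)}|=\prod_{j\le d}|\ell_j|\prod_{\substack{j<j'\le d\\ j\equiv j'\ (\mathrm{mod}\ m)}}(z_j-z_{j'}).
\]
Both $\Delta^{(l-1)}$ and $\Delta^{(l)}-\zeta_l\Delta^{(l-1)}$ depend only on $\zeta_1,\dots,\zeta_{l-1}$. Let the $\zeta_j$ be independent and uniform on $[0,1]$. Since $\int_0^1|\zeta-y|^{-1/2}d\zeta<3$ for every real $y$, we get $\EE|\Delta^{(l)}|^{-1/2}\le3\,\EE|\Delta^{(l-1)}|^{-1/2}$. Markov's inequality now gives
\[
\PP\big(|\Delta_d|\le36^{-d}|\Delta^{(0)}|\big)\le2^{-d}.
\]
By the Borel--Cantelli lemma we can fix the $\zeta_j$, once and for all, so that $|\Delta_d|>36^{-d}|\Delta^{(0)}|$ for all large $N$.

Now put $L=\log(1/\ve)$, $N=\lceil d_*(L)/m\rceil$, and $d=mN$, with $d_*$ from \eqref{eq:dstar}. Then $d\log d=o(L)$ and $\omega\tau(n!)^{1/n}d^s\sim smL$. Moreover $\sum_{j\le d}j^{1/n}(d-j)\sim d^{s+1}/(s(s+1))$. By \eqref{eq:gap},
\begin{equation}\label{eq:jac}
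\log|\Delta_d|\ge-\frac\tau m\sum_{j\le d}\Lambda_j(d-j)-O(d^2\log d)=-(1+o(1))\frac{dL}{s+1}.
\end{equation}

\emph{Step 3: the volume of the attainable moments.}
For $w\in Q:=\UU^N=[-1,1]^d$ and $j\le d$, put $F_j(w)=\int h_j\,d(P_w\varpi)$. Let $\xi^w$ start with law $\varpi$ and be driven by the input curve $\upsilon$ of $w$. The process $\xi^0$ is stationary, and $|\xi^w(t)-\xi^0(t)|\le C|w|_\infty$ because $g$ is bounded. It\^o's formula gives
\[
F_j(w)=\int_0^{N\tau}e^{-\Lambda_j(N\tau-t)}\,\EE\big\langle g(\xi^w(t))\upsilon(t),\nabla h_j(\xi^w(t))\big\rangle\,dt.
\]
Hence the derivative of $F_j$ at $0$ in the $i$th component of $u_k$ is $\frac{1-z_j}{\Lambda_j}z_j^{k-1}b_{ij}$. The Jacobian determinant of $F$ at $0$ is therefore $e^{O(d\log d)}\Delta_d$.

By Girsanov's theorem, with $y(t)=g(\xi^0(t))\upsilon(t)/\sqrt2$,
\[
F_j(w)=\EE\Big[h_j(\xi^0(N\tau))\exp\Big(\int_0^{N\tau}y^TdW-\frac12\int_0^{N\tau}y^Ty\,dt\Big)\Big].
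\]
This formula extends $F_j$ to an entire function on $\mathbb C^d$. The Cauchy--Schwarz inequality gives $|F_j(w)|\le e^{CN}$ for $|w|_\infty\le2$. By Cauchy's inequalities on complex lines through $0$, the homogeneous part of $F_j$ of degree $k$ is at most $e^{CN}2^{-k}$ on $Q$. Let $\tilde F$ be the Taylor polynomial of $F$ at $0$ of degree $r=\lceil2L\rceil$. Since $N=o(L)$, for small $\ve$ we have
\begin{equation}\label{eq:taylor}
|F-\tilde F|_\infty\le\ve\quad\text{on }Q.
\end{equation}
The Jacobian determinant $J$ of $\tilde F$ is a polynomial of degree at most $dr$, and it agrees with that of $F$ at $0$. Expansion in Legendre polynomials shows that $|\varphi(0)|\le(k+1)^2\int_{-1}^1|\varphi|$ for a polynomial $\varphi$ of degree at most $k$ in one variable. Applying this in each variable gives $|J(0)|\le(dr+1)^{2d}\int_Q|J|$. By B\'ezout's theorem, a point has at most $r^d$ preimages under $\tilde F$ at which $J\ne0$. The area formula thus gives $\int_Q|J|\le r^d\vol\tilde F(Q)$. With \eqref{eq:jac},
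\begin{equation}\label{eq:vol}
\log\vol\tilde F(Q)\ge-(1+o(1))\frac{dL}{s+1}.
\end{equation}

\emph{Step 4: counting states.}
Let $k_0=\max_{j\le d}\deg h_j=O(L^{1/(n+1)})$. For a standard Gaussian variable $Z$ one has $\mathit{He}_k(x)=\EE(x+\mathrm iZ)^k$, and therefore
\[
|h_j(x)|+|\nabla h_j(x)|\le(C(k_0+|x|))^{k_0}\qquad(j\le d).
\]
So $h_j$ is $e^{o(L)}$-Lipschitz on the ball of radius $L$. For $w\in Q$, the law $P_w\varpi$ is that of a variable within distance $C$ of a variable with law $\varpi$. It thus gives mass at most $Ce^{-cL^2}$ to the complement of the ball, and $\int h_j^2\,d(P_w\varpi)\le e^{o(L)}$. Couple $P_w\varpi$ and $P_{w'}\varpi$ optimally. Use the Lipschitz bound when both variables lie in the ball, and the Cauchy--Schwarz inequality otherwise. For small $\ve$ this gives, uniformly in $w,w'\in Q$,
\begin{equation}\label{eq:moments}
|F(w)-F(w')|_\infty\le e^{o(L)}\dd_1(P_w\varpi,P_{w'}\varpi)+\ve.
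\end{equation}

For $x\in\DD$ we have $P_wP_0^k\delta_x\to P_w\varpi$ in $\dd_1$ as $k\to\infty$. By \eqref{eq:cover}, the laws $P_w\varpi$, $w\in Q$, are covered by $\MM_1(\ve)$ balls of radius $\ve$. By \eqref{eq:taylor} and \eqref{eq:moments}, $\tilde F(Q)$ is then covered by $\MM_1(\ve)$ cubes of side $\ve e^{o(L)}$. Comparing with \eqref{eq:vol} and using \eqref{eq:dstar},
\[
\log\MM_1(\ve)\ge dL-\frac{dL}{s+1}-o(dL)=(\KK-o(1))L^{2-\frac1{n+1}}.
\]
The remaining assertions follow from this bound and Theorem \ref{thm:main}.
\end{proof}

\end{document}
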